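\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\K{\mathbb K}
\def\aopt{\alpha_{\rm opt}}

\begin{document}

\title{How much better can compressed sensing be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic computed the weak thresholds of $\ell_1$ optimization aided by feedback about the support, and asked whether the $\ell_1$ threshold can be exceeded without such aid. We ask how high these thresholds can go when the measurements and the algorithm are both free but the guarantee stays the same: every vector with a typical support and sign pattern has to be recovered. For continuous measurements we find the exact answer. The critical number of measurements is the expected size of the union of two independent supports consistent with the feedback. Without feedback this is $2k-k^2/n$, so no $\alpha n\times n$ matrix and no algorithm has a weak threshold above $k/n=1-\sqrt{1-\alpha}$. Piecewise linear measurements attain the bound. For nonnegative vectors the answer is $2kn/(n+k)$, attained by a matrix and a linear program. For Gaussian matrices we give an explicit threshold, reached by an exhaustive algorithm, that is strictly better than that of optimally weighted $\ell_1$.

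\medskip\noindent{\bf Index Terms: Compressed sensing; weak threshold; partially known support; van Kampen obstruction.}

\section{Introduction}

Let $A$ be an $m\times n$ matrix and let $x\in\R^n$ have at most $k$ nonzero entries. The problem is to find $x$ from
\begin{equation}
y=Ax.\label{eq:system}
\end{equation}
We work in the linear regime $m/n\to\alpha$, $k/n\to\beta$. A probability is \emph{overwhelming} if it is at least $1-e^{-\delta n}$ for some $\delta>0$ and all large $n$.

A \emph{pattern} is a vector $s\in\{-1,0,1\}^n$. It records a support and signs, and its cone is
\[
F_s=\{(s_1a_1,\dots,s_na_n):\ a_1,\dots,a_n\geq0\}.
\]
An algorithm \emph{recovers $s$} if it returns $x$ for every $x\in F_s$. The success of $\ell_1$ optimization depends on $x$ only through its pattern. Its \emph{weak threshold}, determined in \cite{Don06} and again in \cite{Sto09,StoUpper}, is therefore the sparsity up to which it recovers a typical pattern, with all amplitudes at once.

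In \cite{StoBetter} Stojnic studied how much this threshold rises under two kinds of feedback (see also \cite{VL,Sto16}). Both fit the following model. The indices are split into a fixed number of known blocks $I_1,\dots,I_L$ of sizes $n_c$. A pattern is \emph{admissible} if it has exactly $k_c$ nonzero entries in each $I_c$. We assume
\[
n_c/n\to\gamma_c>0,\qquad k_c/n_c\to\beta_c\in(0,1].
\]
No feedback means $L=1$. For a \emph{partially known support}, $I_1$ is a set $\Pi$ of $\eta k$ support locations. For a \emph{hidden partially known support}, $I_1$ is a set $\kappa$ of $k$ locations, of which $\eta k$ lie in the support. In both cases $I_2$ is the complement of $I_1$.

The algorithms of \cite{StoBetter} are instances of
\begin{equation}
\min\ \sum_c\lambda_c\|x_{I_c}\|_1\quad\mbox{subject to}\quad Ax=y,\label{eq:l1}
\end{equation}
whose best performance is known. Throughout, $g$ is a standard normal variable.

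\begin{theorem}[\cite{Don06,Sto09,StoUpper,OKH}; see \cite{ALMT} for this form]\label{thm:l1}
Let $A$ have i.i.d.\ standard normal entries. With optimal weights, the weak threshold of \eqref{eq:l1} is at $\alpha=\sum_c\gamma_c\,\alpha_{\ell_1}(\beta_c)$, where
\begin{equation}
\alpha_{\ell_1}(\beta)=\min_{\lambda\geq0}\left\{\beta(1+\lambda^2)+2(1-\beta)E(g-\lambda)_+^2\right\}.\label{eq:dt}
\end{equation}
\end{theorem}

The proposal of \cite{StoBetter} is to improve on $\ell_1$ by having an algorithm generate the feedback. It leaves open how much room for improvement exists, and what the feedback is worth to an algorithm that makes the best use of it. To make this precise, define a \emph{scheme} to be a pair of maps
\begin{equation}
f:\R^n\to\R^m\ \mbox{(continuous)},\qquad D:\R^m\to\R^n\ \mbox{(arbitrary)}.\label{eq:scheme}
\end{equation}
Both may depend on the feedback. The scheme recovers $s$ if $D(f(x))=x$ on $F_s$. Our question is: \emph{how many measurements does the best scheme need to recover a typical admissible pattern?}

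Two neighboring questions have classical answers. A matrix needs $\min(2k,n)$ rows to recover all patterns. For amplitudes chosen independently of a Gaussian matrix, $k+1$ rows suffice (see \cite{WV} for the general theory of random amplitudes). The gains of two-step reweighting in \cite{KXAH} also concern random amplitudes. The closest earlier work on our guarantee is \cite{WXT}, which shows that as $\alpha\to1$ the weak threshold of $\ell_p$ minimization is only $2/3$ for $0\leq p<1$, against $1$ for $p=1$. We know of no earlier bound for arbitrary algorithms beyond $\beta\leq\alpha$.

In Section \ref{sec:opt} we show that the answer is $\sum_c n_c(2\beta_c-\beta_c^2)+o(n)$. Section \ref{sec:gauss} improves on Theorem \ref{thm:l1} for Gaussian matrices. Sections \ref{sec:disc} and \ref{sec:conc} discuss the consequences for \cite{StoBetter} and what remains open.

\section{Arbitrary measurements}\label{sec:opt}

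We treat two cases together. Put $q=2$ for the patterns defined above, and $q=1$ if only patterns in $\{0,1\}^n$ are allowed. Let
\[
\mu_2(\beta)=2\beta-\beta^2,\qquad \mu_1(\beta)=\frac{2\beta}{1+\beta}.
\]
Identify $s$ with the vertex set $\{s_ie_i:s_i\neq0\}$. The patterns of all sizes then form a simplicial complex $\Gamma$, which is the boundary of the cross-polytope for $q=2$ and a simplex for $q=1$. Its vertex set $V$ is divided into blocks $V_c$ of size $qn_c$. We fix a linear order on $V$.

The patterns recovered by a scheme form a subcomplex $\Delta\subseteq\Gamma$. Since $f$ is continuous and injective on $\Delta$, it embeds $\Delta$ in $\R^m$. So we have to decide how large an embeddable subcomplex can be.

\subsection{An obstruction to recovery}

For $j$-element sets $\sigma,\tau\subseteq V$, write $\sigma\prec\tau$ if their elements interlace as $\sigma_1<\tau_1<\dots<\sigma_j<\tau_j$. We use van Kampen's obstruction in the following form.

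\begin{theorem}[\cite{vK}; see also \cite{FKT}]\label{thm:vk}
Let $j\geq2$ and let $\Delta$ embed topologically in $\R^{2j-2}$. Let $\omega(\sigma,\tau)$ be a symmetric function of two $j$-element sets, with values in a field of characteristic two, that vanishes unless $\sigma,\tau$ are disjoint faces of $\Delta$. Suppose that
\begin{equation}
\sum_{v\notin\rho}\omega(\sigma,\rho\cup\{v\})=0\quad\mbox{whenever }|\sigma|=j,\ |\rho|=j-1.\label{eq:cycle}
\end{equation}
Then $\sum_{\sigma\prec\tau}\omega(\sigma,\tau)=0$.
\end{theorem}

Indeed, \eqref{eq:cycle} makes the $\omega$-weighted number of crossings the same for all generic piecewise linear maps to $\R^{2j-2}$. This number is zero near an embedding. When the vertices lie on the moment curve, the crossing pairs are the interlacing ones.

Fix integers $j_c$ with $1\leq j_c\leq n_c/2$ and $j=\sum_cj_c\geq2$. Let $\Theta=(\theta_{av})$ be a block diagonal $2j\times|V|$ matrix whose $c$-th block has size $2j_c\times|V_c|$. The entries of the blocks are independent indeterminates, and $\K$ is the field of rational functions in them over $\mathbb F_2$. Take variables $X_v$, $v\in V$, and put
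\[
\ell_a=\sum_v\theta_{av}X_v,\qquad X^\sigma=\prod_{v\in\sigma}X_v,\qquad \K[\Delta]=\K[X]/(X^\sigma:\sigma\notin\Delta).
\]
We grade these rings by the degrees in the $L$ blocks, so that every $\ell_a$ is homogeneous.

For $L=1$ the next lemma is contained in \cite[Theorem 8.3]{LR}, and its version for piecewise linear embeddings goes back to \cite{Adi}. Feedback requires a block diagonal $\Theta$, which is not generic, so we give a full proof. The use of linear independence over the squares is due to Papadakis and Petrotou \cite{PP}, and \eqref{eq:identity} is an analogue of the identities for spheres in \cite{PP,KX}.

\begin{lemma}\label{lem:vanish}
If $\Delta$ embeds in $\R^{2j-2}$, then $\K[\Delta]/(\ell_1,\dots,\ell_{2j})$ vanishes in every degree $(i_1,\dots,i_L)$ with $i_c\geq j_c$ for all $c$.
\end{lemma}

\begin{proof}
Call a linear functional $z$ on the forms of total degree $j$ in $\K[X]$ a \emph{stress} if it vanishes on all multiples of the $\ell_a$. For stresses $z,z'$ define
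\[
\omega_{z,z'}(\sigma,\tau)=z(X^\sigma)\,z'(X^\tau)\det[\Theta_\sigma\ \Theta_\tau],\qquad B(z,z')=\sum_{\sigma\prec\tau}\omega_{z,z'}(\sigma,\tau),
\]
where $\Theta_\sigma$ consists of the columns indexed by $\sigma$. The order of columns is irrelevant in characteristic two, and the determinant vanishes if $\sigma$ meets $\tau$.

\emph{Step 1: $\omega_{z,z'}$ satisfies \eqref{eq:cycle}.} Columns with $v\in\rho$ contribute nothing to the determinant, so the sum in \eqref{eq:cycle} equals
\[
z(X^\sigma)\det\Big[\Theta_\sigma\ \ \Theta_\rho\ \ \sum_{v\in V}z'(X^\rho X_v)\Theta_v\Big].
\]
The last column has entries $z'(X^\rho\ell_a)=0$.

\emph{Step 2: $B$ is symmetric.} Add up \eqref{eq:cycle} over all $\sigma,\rho$ with $\sigma_1<\rho_1<\dots<\rho_{j-1}<\sigma_j$. If $v$ lies between two consecutive elements of $\sigma$, then $\tau=\rho\cup\{v\}$ has two elements in that gap. Such a pair $(\sigma,\tau)$ occurs twice and cancels. The terms with $v>\sigma_j$ give $B(z,z')$, and those with $v<\sigma_1$ give $B(z',z)$. Hence $B(z,z')+B(z',z)=0$.

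\emph{Step 3: a sum of squares.} Call a map $\phi:\{1,\dots,2j\}\to V$ \emph{even} if all its fibers have even size, and then put $M_\phi=\prod_vX_v^{|\phi^{-1}(v)|/2}$. We claim that every stress satisfies
\begin{equation}
B(z,z)=\sum_{\phi\ \rm even}z(M_\phi)^2\prod_{a=1}^{2j}\theta_{a\phi(a)}.\label{eq:identity}
\end{equation}
Both sides are homogeneous of degree two in $z$. Both are also additive, the left one by Step 2. It is thus enough to check a spanning set. The stresses are dual to the forms of degree $j$ on $\ker\Theta$, and $\K$ is infinite, so they are spanned by evaluations at points $\lambda\in\ker\Theta$.

For such an evaluation put $r_{av}=\theta_{av}\lambda_v$, so that $\sum_vr_{av}=0$. Every $2j$-element set splits in exactly one way as $\sigma\prec\tau$. Expanding the determinants and applying M\"obius inversion over the set partitions $\pi$ of $\{1,\dots,2j\}$ gives
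\[
B(z,z)=\sum_{\phi\ \rm injective}\ \prod_ar_{a\phi(a)}
=\sum_\pi\prod_{S\in\pi}\Big((-1)^{|S|-1}(|S|-1)!\sum_v\prod_{a\in S}r_{av}\Big).
\]
Parts of size one contribute zero. So do parts of size at least three, since their coefficient is even. Only perfect matchings remain. When their products are expanded, $\prod_ar_{a\phi(a)}$ occurs once for each perfect matching within the fibers of $\phi$. The number of these is odd if $\phi$ is even, and zero otherwise. Since $z(M_\phi)^2=\prod_a\lambda_{\phi(a)}$, this proves \eqref{eq:identity}.

\emph{Step 4.} Suppose the quotient is nonzero in degree $(j_1,\dots,j_L)$. Then some stress $z$ vanishes on all monomials whose support is not in $\Delta$, and has $z(M)\neq0$ for a monomial $M$ of that degree. Step 1 and Theorem \ref{thm:vk} give $B(z,z)=0$.

On the other hand, $M=M_\phi$ for an even $\phi$ that sends the rows of block $c$ into $V_c$ for every $c$. For this $\phi$ the product $\prod_a\theta_{a\phi(a)}$ is nonzero. The nonzero products in \eqref{eq:identity} are distinct squarefree monomials in the indeterminates. They are therefore linearly independent over the subfield $\mathbb F_2(\theta_{av}^2)$ of squares in $\K$. So $B(z,z)\neq0$, a contradiction.

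Finally, any monomial whose degrees satisfy $i_c\geq j_c$ for all $c$ is a multiple of one of degree $(j_1,\dots,j_L)$.
\end{proof}

\subsection{Performance analysis of \eqref{eq:scheme}}

We now turn Lemma \ref{lem:vanish} into a probability bound by comparing Hilbert series, following Stanley's proof of the upper bound theorem \cite{Sta}.

Fix $p_c\in(0,1)$. Let $P_p$ be the law of a pattern with independent entries, in which an entry of $I_c$ takes each allowed nonzero value with probability $p_c/q$. Define $t_c\in(0,1)$ by
\[
\frac{t_c}{1-t_c}=\frac{p_c}{q(1-p_c)}.
\]
The monomials with support in $\Delta$ form a basis of $\K[\Delta]$. Its Hilbert series therefore satisfies
\begin{equation}
H_\Delta(t)=\sum_{\sigma\in\Delta}\prod_c\Big(\frac{t_c}{1-t_c}\Big)^{|\sigma\cap V_c|},\qquad
P_p(s\in\Delta)=\frac{H_\Delta(t)}{H_\Gamma(t)}.\label{eq:ratio}
\end{equation}
For the full complex,
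\begin{equation}
H_\Gamma(t)=\prod_c\frac{b_c(t_c)}{(1-t_c)^{2j_c}},\qquad
b_c(t)=\frac{(1+(q-1)t)^{n_c}}{(1-t)^{n_c-2j_c}}=\sum_{i\geq0}b_{c,i}t^i.\label{eq:b}
\end{equation}
Let $Z_1,\dots,Z_L$ be independent with $P(Z_c=i)=b_{c,i}t_c^i/b_c(t_c)$. By \eqref{eq:b}, $Z_c$ is a sum of $n_c$ Bernoulli variables of mean $(q-1)p_c/q$ and $n_c-2j_c$ geometric variables of mean $p_c/(q(1-p_c))$, all independent. For both values of $q$ this gives
\begin{equation}
EZ_c-j_c=\Big(\frac12+\frac{p_c}{q(1-p_c)}\Big)\big(n_c\,\mu_q(p_c)-2j_c\big).\label{eq:mean}
\end{equation}

\begin{lemma}\label{lem:upper}
If $m\leq2j-2$, every scheme satisfies
\[
P_p(s\mbox{ is recovered})\leq P(Z_c<j_c\mbox{ for some }c).
\]
\end{lemma}

\begin{proof}
The ring $\K[\Gamma]$ is a polynomial ring if $q=1$, and the complete intersection defined by the products $X_{e_i}X_{-e_i}$ if $q=2$. So it is Cohen--Macaulay of dimension $n$. Because $2j_c\leq n_c$, the forms $\ell_a$ are linearly independent on the coordinate subspace of each facet of $\Gamma$. They thus lower the dimension by $2j$ and form a regular sequence. Consequently $\K[\Gamma]/(\ell)$ has Hilbert series $\prod_cb_c(t_c)$.

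Let $\Delta$ be the complex of recovered patterns. Then $\K[\Delta]/(\ell)$ is a quotient of $\K[\Gamma]/(\ell)$, and Lemma \ref{lem:vanish} applies to it. Homogeneous lifts of a basis of $\K[\Delta]/(\ell)$, multiplied by monomials in the $\ell_a$, span $\K[\Delta]$. Hence
\[
H_\Delta(t)\leq\prod_c(1-t_c)^{-2j_c}\sum_{i:\ i_c<j_c\ {\rm for\ some}\ c}\ \prod_cb_{c,i_c}t_c^{i_c}.
\]
Divide by $H_\Gamma(t)$ and use \eqref{eq:ratio}.
\end{proof}

The matching construction uses neighborly spheres. For $q=1$ they are the boundaries of cyclic polytopes, whose use in sparse recovery goes back to \cite{DT}. For $q=2$ they were constructed by Novik and Zheng.

\begin{theorem}[{\cite[Theorem 3.8]{NZ}}]\label{thm:nz}
For $4\leq2j\leq n$, the boundary of the $n$-dimensional cross-polytope has a subcomplex that is a piecewise linear $(2j-1)$-sphere and contains every face with at most $j$ vertices.
\end{theorem}

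\begin{lemma}\label{lem:lower}
Let $L=1$ and $4\leq2j<n$. Some scheme satisfies
\[
P_p(s\mbox{ is recovered})\geq P(Z_1\leq j).
\]
For $q=2$ it has $m=2j$, and $f$ is piecewise linear and positively homogeneous. For $q=1$ it has $m=2j+1$, $f$ is linear, and $D$ is a linear program.
\end{lemma}

\begin{proof}
Let $\Sigma\subseteq\Gamma$ be the sphere of Theorem \ref{thm:nz} if $q=2$. If $q=1$, let it be the boundary of the $2j$-dimensional cyclic polytope on $n$ vertices. In both cases $\Sigma$ contains all faces of $\Gamma$ with at most $j$ vertices, so $H_\Sigma$ and $H_\Gamma$ agree through degree $j$.

Write $H_\Sigma(t)=(1-t)^{-2j}\sum_{i=0}^{2j}h_it^i$. Then $h_i=b_{1,i}$ for $i\leq j$. The Dehn--Sommerville relations $h_i=h_{2j-i}$ show that the other $h_i$ are nonnegative. By \eqref{eq:ratio}, $P_p(s\in\Sigma)\geq P(Z_1\leq j)$. It remains to recover all patterns in $\Sigma$.

For $q=2$, take a piecewise linear homeomorphism from $\Sigma$ onto the boundary of a simplex in $\R^{2j}$ with the origin in its interior. Extend it to a piecewise linear map $\Gamma\to\R^{2j}$, and then to $\R^n$ by positive homogeneity. The resulting $f$ is injective on $\bigcup_{s\in\Sigma}F_s$. Let $D$ invert it there.

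For $q=1$, let $A$ have columns $(1,i,\dots,i^{2j})^T$. If $x\geq0$ is supported on a proper face of the cyclic polytope, it is the only nonnegative solution of \eqref{eq:system}.
\end{proof}

For $L=1$ and $q=2$, the two lemmas match to within two measurements at finite $n$. In the linear regime they give our main result.

\begin{theorem}[Optimal weak threshold]\label{thm:main}
Let $\aopt=\sum_c\gamma_c\,\mu_q(\beta_c)$. For $\alpha\neq\aopt$ there is $\delta>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item If $\alpha<\aopt$, every scheme recovers at most a fraction $e^{-\delta n}$ of the admissible patterns.
\item If $\alpha>\aopt$, some scheme recovers at least a fraction $1-e^{-\delta n}$ of them. For $q=2$ its measurements are piecewise linear. For $q=1$ they are linear and $D$ is a linear program.
\end{enumerate}
\end{theorem}

\begin{proof}
Order each block at random and give its entries random allowed signs. Keeping the first $k_c$ entries of each block yields a uniform admissible pattern $s$. Keeping instead an independent ${\rm Binomial}(n_c,p_c)$ number of entries yields $s'\sim P_p$. With overwhelming probability, $s'$ is a face of $s$ if all $p_c<\beta_c$, and $s$ is a face of $s'$ if all $p_c>\beta_c$.

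1) Choose $0<p_c<\beta_c$ and $0<\epsilon<\min_c\mu_q(p_c)$ with $\sum_c\gamma_c(\mu_q(p_c)-\epsilon)>\alpha$. Put $j_c=\lfloor(\mu_q(p_c)-\epsilon)n_c/2\rfloor$. Then $m\leq2j-2$ for large $n$. By \eqref{eq:mean}, $EZ_c-j_c\geq\epsilon n_c/2$, so Chernoff's bound makes $P(Z_c<j_c)$ exponentially small. By Lemma \ref{lem:upper}, the probability that $s'$ is recovered is exponentially small, uniformly over schemes. Faces of recovered patterns are recovered, so the same holds for $s$.

2) Measure the blocks separately, using the identity on blocks with $\beta_c=1$. For the other blocks take $p_c$ slightly above $\beta_c$ and $j_c=\lceil(\mu_q(p_c)+\epsilon)n_c/2\rceil$. If $\epsilon$ and the differences $p_c-\beta_c$ are small, then $2j_c<n_c$ and the schemes of Lemma \ref{lem:lower} fit within a total of $m$ measurements. Now \eqref{eq:mean} gives $EZ_c-j_c\leq-\epsilon n_c/2$. So on each of these blocks $s'$, and hence $s$, is recovered with overwhelming probability.
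\end{proof}

From now on $q=2$. Since $\sum_c\gamma_c\beta_c=\beta$, the theorem can be displayed as follows.

\medskip\noindent\underline{\bf Fundamental characterization of the optimal performance:}
\begin{equation}
\boxed{\ \aopt=1-\sum_c\gamma_c(1-\beta_c)^2=2\beta-\beta^2-\sum_c\gamma_c(\beta_c-\beta)^2.\ }\label{eq:box}
\end{equation}
Thus $\aopt n$ is, up to $o(n)$, the expected size of the union of two independent admissible supports. The saving due to feedback is the variance of the probabilities it assigns to the locations. For the two models of \cite{StoBetter} we obtain
\begin{align}
\mbox{partially known support:}\quad&\aopt=2\beta-\beta^2-\frac{\eta\beta(1-\beta)^2}{1-\eta\beta},\\
\mbox{hidden partially known support:}\quad&\aopt=2\beta-\beta^2-\frac{\beta(\eta-\beta)^2}{1-\beta}.
\end{align}
For small $\beta$, revealing $\eta k$ locations saves about $\eta k$ measurements. Hiding the same locations in a set of size $k$ reduces the saving to about $\eta^2k$.

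\subsection{How close a matrix can come}

Part 1 of Theorem \ref{thm:main} covers all matrices, but for signed vectors part 2 uses a nonlinear map. At small $\beta$ a matrix loses at most a third order term.

\begin{lemma}
Let $L=1$ and let $A$ have columns $(1,i,\dots,i^{m-1})^T$. Some algorithm recovers a uniform admissible pattern with overwhelming probability if
\[
\alpha>\frac{4\beta}{2+\beta}=2\beta-\beta^2+\frac{\beta^3}{2+\beta}.
\]
\end{lemma}

\begin{proof}
If $x\in F_s$, $x'\in F_{s'}$ and $w=x'-x$, then
\begin{equation}
w_i\neq0\quad\Longrightarrow\quad s_iw_i<0\ \mbox{ or }\ s_i'w_i>0.\label{eq:cover}
\end{equation}
Let $\nu(s)=\sum\lceil r/2\rceil$, summed over the lengths $r$ of the maximal runs of adjacent equal nonzero entries of $s$. If $Aw=0$ and $w\neq0$, then $w$ is orthogonal to all polynomials of degree below $m$, so it alternates in sign along some $m+1$ indices. Those among them with $s_iw_i<0$ include no two adjacent indices of one run of $s$. There are therefore at most $\nu(s)$ of them. The same argument applies to $s'$, and \eqref{eq:cover} gives $m+1\leq\nu(s)+\nu(s')$. Hence $A$ is injective on the union of the cones with $\nu(s)\leq m/2$.

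The quantity $\nu(s)$ counts the entries at odd places within their runs. Under $P_p$,
\[
E\nu/n\to2(1-p/2)\sum_{r\ \rm odd}(p/2)^r=\frac{2p}{2+p}.
\]
Changing one entry changes $\nu$ by a bounded amount, so $\nu/n$ is exponentially concentrated. We may assume $\beta<1$. Take $p$ slightly above $\beta$ and use the coupling from the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Gaussian measurements}\label{sec:gauss}

We return to the setting of \cite{StoBetter}, where $A$ is Gaussian and only the algorithm sees the feedback. The null space condition for $\ell_1$ weighs each coordinate of a null vector by its magnitude. By \eqref{eq:cover}, any nonnegative function of the magnitude gives a valid test of uniqueness, and we can choose a better one.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $Q=\bar\Phi^{-1}$. For $\beta\in(0,1]$ and $0<u\leq u_0=\beta(2-\beta)/2$ put
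\[
\xi(u)=Q\Big(\frac u\beta\Big),\qquad \zeta(u)=Q\Big(\frac u{2-\beta}\Big),\qquad T=\frac{\xi+\zeta}2,\qquad
\alpha_G(\beta)=2\int_0^{u_0}T(u)^2\,du.
\]
Since $u_0/\beta+u_0/(2-\beta)=1$, the function $T$ decreases from $\infty$ to $0$. Let $u(t)$ be its inverse. Define $\psi_\beta\geq0$ by $\psi_\beta(0)=0$ and $\psi_\beta'(t)=\frac12(\zeta-\xi)(u(t))$. Then
\begin{equation}
t+\psi_\beta'(t)=\zeta(u(t)),\qquad t-\psi_\beta'(t)=\xi(u(t)),\label{eq:psi}
\end{equation}
and both expressions increase with $t$.

Let $a=\sum_c\gamma_c\alpha_G(\beta_c)$. For a pattern $s$ and $w\in\R^n$, put $\varepsilon_i=-1$ if $s_iw_i<0$ and $\varepsilon_i=1$ otherwise, and set
\[
\Psi_s(w)=\sum_c\sum_{i\in I_c}\varepsilon_i\,\psi_{\beta_c}(|w_i|),\qquad
W_s=\{w:\ \|w\|_2^2=an,\ \Psi_s(w)\leq0\}.
\]
Call an admissible $s$ \emph{certified} if $W_s\cap\ker A=\emptyset$. The algorithm is the exhaustive search
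\begin{equation}
\mbox{find a certified $s$ and $x\in F_s$ with $Ax=y$.}\label{eq:alg}
\end{equation}

\subsection{Performance analysis of \eqref{eq:alg}}

\begin{lemma}\label{lem:cert}
The algorithm \eqref{eq:alg} recovers every certified pattern.
\end{lemma}

\begin{proof}
Suppose $x\in F_s$ and $x'\in F_{s'}$ are distinct and $Ax=Ax'$. Let $w$ be the positive multiple of $x'-x$ with $\|w\|_2^2=an$. By \eqref{eq:cover}, each coordinate contributes at most zero to $\Psi_s(w)+\Psi_{s'}(-w)$. So $w\in W_s$ or $-w\in W_{s'}$, and $s,s'$ are not both certified.
\end{proof}

As in \cite{Sto09}, we estimate the probability of certification by Gordon's theorem \cite{Gor}. Let $\mathbf g$ be a standard normal vector in $\R^n$ and $S$ a closed subset of the unit sphere with $\mathrm w(S)=E\max_{w\in S}\mathbf g^Tw<\sqrt{m-1}$. Gordon's inequality and Gaussian concentration give
\begin{equation}
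P(S\cap\ker A\neq\emptyset)\leq\exp\big(-(\sqrt{m-1}-\mathrm w(S))^2/2\big).\label{eq:gordon}
\end{equation}

Consider first a single block of density $\beta$. By the monotonicity in \eqref{eq:psi},
\[
G_\pm(g):=\max_{t\geq0}\Big(gt-\frac{t^2}2\mp\psi_\beta(t)\Big)=\int_0^\infty\big(g-t\mp\psi_\beta'(t)\big)_+dt.
\]
Writing expectations as integrals of quantiles, we have
\[
(2-\beta)E(g-\zeta(u))_++\beta E(g-\xi(u))_+=2\int_0^u\big(T(v)-T(u)\big)dv.
\]
Set $u=u(t)$ and integrate over $t$ to get
\begin{equation}
(2-\beta)EG_++\beta EG_-=2\int_0^\infty\!\!\int_0^{u_0}(T(v)-t)_+\,dv\,dt=\frac{\alpha_G(\beta)}2.\label{eq:EG}
\end{equation}
Now every $w\in W_s$ satisfies
\[
\mathbf g^Tw\leq\frac{an}2+\sum_c\sum_{i\in I_c}\Big(g_iw_i-\frac{w_i^2}2-\varepsilon_i\psi_{\beta_c}(|w_i|)\Big).
\]
The $i$-th summand is at most $G_+(g_i)+G_+(-g_i)$ if $s_i=0$, and at most $G_+(s_ig_i)+G_-(-s_ig_i)$ otherwise. By \eqref{eq:EG}, the bounds in block $c$ have total expectation $n_c\alpha_G(\beta_c)/2+o(n)$. Therefore
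\begin{equation}
\mathrm w\big(W_s/\sqrt{an}\big)\leq\sqrt{an}+o(\sqrt n).\label{eq:width}
\end{equation}

\begin{theorem}[Gaussian matrices]\label{thm:gauss}
Let $A$ have i.i.d.\ standard normal entries and let $s$ be a fixed admissible pattern.
\begin{enumerate}
\item If $\alpha>\sum_c\gamma_c\alpha_G(\beta_c)$, then \eqref{eq:alg} recovers $s$ with overwhelming probability.
\item For $0<\beta<1$,
\begin{equation}
\frac2\pi(1-\beta)^2\leq1-\alpha_{\ell_1}(\beta)<1-\alpha_G(\beta)\leq(1-\beta)^2.\label{eq:chain}
\end{equation}
\item As $\beta\to1$, $\ 1-\alpha_G(\beta)=(\ln2+o(1))(1-\beta)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Combine Lemma \ref{lem:cert}, \eqref{eq:gordon} and \eqref{eq:width}.

2) For the first inequality, use $2E(g-\lambda)_+^2\leq E(|g|-\lambda)^2$ in \eqref{eq:dt} and take $\lambda=(1-\beta)\sqrt{2/\pi}$. For the second, the objective in \eqref{eq:dt} equals
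\[
\beta E(g+\lambda)_+^2+(2-\beta)E(g-\lambda)_+^2
\geq\int_0^{u_0}\big((\xi+\lambda)_+^2+(\zeta-\lambda)_+^2\big)du\geq\alpha_G(\beta).
\]
Equality at the minimizing $\lambda$ would force $\zeta-\xi\equiv2\lambda$. But in terms of the Mills ratio $R=\bar\Phi/\varphi$,
\begin{equation}
\zeta(u)-\xi(u)=\int_\beta^{2-\beta}R\big(Q(u/r)\big)\frac{dr}r,\label{eq:mills}
\end{equation}
which is positive and tends to zero as $u\to0$. The last inequality in \eqref{eq:chain} follows from part 1 and Theorem \ref{thm:main} by averaging over $s$.

3) Let $\lambda_0=Q(\beta/2)=O(1-\beta)$. Then
\[
\int_0^{u_0}(\xi^2+\zeta^2)\,du=1-2(1-\beta)E[g^2;\,0<g<\lambda_0]=1-O((1-\beta)^4).
\]
Hence $1-\alpha_G=\frac12\int_0^{u_0}(\zeta-\xi)^2du+O((1-\beta)^4)$. By \eqref{eq:mills} and bounded convergence,
\[
\frac{1-\alpha_G(\beta)}{(1-\beta)^2}\to2\int_0^\infty\frac{\bar\Phi(t)^2}{\varphi(t)}dt=2\int_0^{\pi/4}\tan\vartheta\,d\vartheta=\ln2.
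\]
Here we used the polar coordinate formula $\bar\Phi(t)^2=\frac1\pi\int_0^{\pi/4}e^{-t^2/(2\sin^2\vartheta)}d\vartheta$.
\end{proof}

\noindent\underline{\bf A sufficient condition for Gaussian matrices:}
\[
\boxed{\ \alpha>\sum_c\frac{\gamma_c}2\int_0^{\beta_c(2-\beta_c)/2}\Big[Q\Big(\frac u{\beta_c}\Big)+Q\Big(\frac u{2-\beta_c}\Big)\Big]^2du.\ }
\]
This condition is of most interest at higher densities, since $\alpha>2\beta$ is always sufficient for $\ell_0$ minimization.

\section{Discussion}\label{sec:disc}

Question 1 of \cite{StoChall,StoBetter} fixes a pattern and a point $(\beta,\alpha)$ above the $\ell_1$ curve. It asks for a polynomial algorithm that, with overwhelming probability over a Gaussian $A$, finds all vectors with that pattern. We read it with one draw of $A$ serving all amplitudes, as it does for $\ell_1$. Then \emph{the answer is no whenever}
\[
\beta>1-\sqrt{1-\alpha},
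\]
regardless of running time. Indeed, Theorem \ref{thm:main} holds for each $A$. By averaging and Markov's inequality, all but an exponentially small fraction of the patterns have an exponentially small chance of being recovered. At $\alpha=0.5$ the $\ell_1$ threshold is about $0.19$ and the ceiling about $0.29$. At $\alpha=0.9$ they are about $0.61$ and $0.68$. The bound does not apply if the amplitudes are fixed before $A$ is drawn.

It does not help to ask only for vectors whose sign vector is exactly $s$. Suppose that any $m$ columns of $A$ are independent, and that $Ax=Ax'$ for distinct $x\in F_s$, $x'\in F_{s'}$. The columns in the two supports then span $\R^m$. So $A(s+v)=A(s'+v')$ for some $v,v'$ supported within the supports of $x,x'$ respectively. For small $\epsilon>0$, the vectors $x+\epsilon(s+v)$ and $x'+\epsilon(s'+v')$ are distinct, have equal measurements, and have sign vectors exactly $s$ and $s'$.

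The ceiling also limits what self-generated feedback can do. By Theorem \ref{thm:l1} and \eqref{eq:chain}, $\ell_1$ with a partially known support succeeds once
\[
\alpha>1-\frac2\pi\,\frac{(1-\beta)^2}{1-\eta\beta}.
\]
The right side is below $2\beta-\beta^2$ when $\eta\beta>1-2/\pi$. In that range, no algorithm that sees only $A$ and $y$ can reach the partial $\ell_1$ curve of \cite{StoBetter}.

Finally, \eqref{eq:box} and \eqref{eq:chain} show that $\ell_1$ is within a constant factor of optimal in the number $n-m$ of measurements saved. For every feedback in our model and at every sparsity, weighted $\ell_1$ on a Gaussian matrix saves at least a fraction $2/\pi$ of what any scheme can save.

\section{Conclusion}\label{sec:conc}

We determined the best weak threshold over all continuous measurements and all algorithms, with and without feedback about the support. For nonnegative vectors the same threshold is exact among matrices.

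For signed vectors we have only bounds in the linear case. We do not know whether a matrix attains \eqref{eq:box}, or whether measurements that do not see the feedback can attain it. The exact optimum for Gaussian matrices is also open. Without feedback, and as $\beta\to1$, the best possible $1-\alpha$ for them lies between $(\ln2+o(1))(1-\beta)^2$ and $(1-\beta)^2$. We make no claim of efficiency for the piecewise linear scheme or for \eqref{eq:alg}.

\end{document}
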